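# Reject-Then-Greedy: Posterior Success with the Optimal Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior success in $K$-armed Gaussian bandits: after a fixed budget, some arm must have a high posterior probability of exceeding a target. Li et al. (2026) proved a finite-budget failure bound for their Halve-Then-Greedy algorithm and showed that it is within $O(\log K)$ of optimal when exactly one arm is positive. We analyze *Reject-Then-Greedy* (RTG), whose bound is governed by a new rank complexity. With one tuning, RTG improves their guarantee on every instance, on some by a factor of order $\sqrt K/\log K$ in the exponent. With another, its failure exponent on **every** instance is at least $1/h_K$ times the best exponent attainable with the means known up to permutation, where $h_K=1+\frac12+\dots+\frac1K$. We prove that this factor is **exactly optimal for every $K$**. We also determine the minimax exponent of every finite family of instances within a factor of four.

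## 1 Introduction

An experimenter has several candidate designs and a fixed number of observations. The experiment achieves *posterior success* if, at its end, one design exceeds a target with a prescribed posterior probability. The task is to allocate the observations so that failure is unlikely.

Li et al. (2026) formulated this problem and proposed Halve-Then-Greedy (HTG). Their main theorem gives the failure exponent $1/(192H_{\rm HTG})$, for a complexity $H_{\rm HTG}$ recalled in Section 4. Their lower bound matches it within $O(\log K)$ on families with one positive arm. This leaves open what the right rate is with several positive arms, and whether the logarithm is necessary.

Related questions have been studied for best-arm identification. There, adapting to an unknown instance costs a factor of order $\log K$ (Carpentier and Locatelli, 2016; Degenne, 2023; Goldberger, 2026). Khair and Komiyama (2026) found the leading constant as $K\to\infty$, relative to the sum of inverse squared gaps. Those results concern a unique correct arm, whereas posterior success can come from any positive arm.

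We answer both questions. Our finite-budget bound adds up the contributions of all positive arms while discounting clearly negative competitors, and it implies a strengthened form of the main theorem of Li et al. (Section 4). We prove a lower bound in terms of the same complexity for every instance, and show that the price of not knowing the means is exactly $h_K$ (Section 5). The analysis also sharpens the guarantee for HTG itself (Section 6).

## 2 Problem Formulation

Arm $i\in[K]$ produces independent observations $X_{i,s}\sim\mathcal N(\mu_i,1)$, and the target is zero. A general target and a known common variance reduce to this case by shifting and scaling. The mean vector $\mu$ is fixed, with $\mu_\star:=\max_i\mu_i>0$. It has $m$ positive coordinates.

Posteriors are computed from independent $\mathcal N(\mu_0,1/\lambda)$ priors. After $n$ observations with average $\overline X_{i,n}$, arm $i$ is positive with posterior probability $\Phi(Z_{i,n})$, where
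$$Z_{i,n}=\frac{\lambda\mu_0+n\overline X_{i,n}}{\sqrt{n+\lambda}} .$$

An *admissible* algorithm takes exactly $T$ observations, at least one per arm, and recommends an arm with the largest score. It may be adaptive, randomized and dependent on $T$. Let $N_i(t)$ count the observations of arm $i$ up to time $t$. For a tolerance $\delta\in(0,1/2)$ and $z:=\Phi^{-1}(1-\delta)$, failure is the event
$$\mathrm{Fail}_T:=\{Z_{i,N_i(T)}<z\text{ for all }i\in[K]\}.$$
The failure exponent of a sequence $\mathcal A=(\mathcal A_T)$ of admissible algorithms is
$$E_{\mathcal A}(\mu):=\liminf_{T\to\infty}-\tfrac1T\log\mathbb P^{\mathcal A_T}_\mu(\mathrm{Fail}_T).$$

We write $x_+=\max\{x,0\}$ and
$$c=\sqrt2\,z+\sqrt\lambda\,|\mu_0|,\qquad n_\lambda=\max\{1,\lceil\lambda\rceil\},\qquad Q=1+\lceil\log_2K\rceil .$$
Note that $h_K\le1+\log K\le Q$.

## 3 Reject-Then-Greedy

RTG has one parameter $\alpha\in[0,1/2)$. Put $B:=T-Kn_\lambda$ and
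$$n_r:=n_\lambda+\Big\lfloor B\Big(\frac{\alpha}{K}+\frac{1-2\alpha}{r\,h_K}\Big)\Big\rfloor,\qquad r\in[K].$$

**Algorithm 1: RTG($\alpha$).**

1. If $B\le0$, sample round-robin for $T$ rounds and go to step 4.
2. Start with all arms active. For $r=K,K-1,\dots,1$, bring each of the $r$ active arms to $n_r$ observations, then deactivate one with the smallest score.
3. Until the budget is spent, sample an arm with the largest current score among all $K$ arms.
4. Recommend an arm with the largest score among all $K$ arms.

Step 2 uses $\sum_rn_r\le T-\alpha B$ observations, so at least $\alpha B$ remain for step 3.

**Origin of the design.** Step 2 is Successive Rejects (Audibert et al., 2010), with an extra stage for the last survivor. The index in step 3 is the posterior version of that of Tabata et al. (2020) and Jourdan et al. (2026). Combining a balanced share, elimination and a greedy share is the idea of Li et al. (2026). Our contribution lies in the analysis and in the matching lower bounds.

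## 4 Instance-Dependent Guarantees

### 4.1 The rank complexity

Order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ and let $\varepsilon_r:=(-\mu_{(r)})_+$. With $1/0=\infty$, the complexities of Li et al. are
$$H_{\rm thr}=\sum_i\frac1{\mu_i^2},\quad H_{\rm pos}=\frac K{\sum_i(\mu_i)_+^2},\quad H_2=\max_r\frac r{(\mu_\star+\varepsilon_r)^2},\quad H_{\rm cap}=\sum_r\frac1{(\mu_\star+\varepsilon_r)^2},$$
together with $H_{\rm HTG}=\min\{H_{\rm thr},H_{\rm pos},QH_2\}$ and $H_{\rm cert}=\min\{H_{\rm cap},H_{\rm pos}\}$. Their Theorem 1 states that
$$\mathbb P_\mu^{\rm HTG}(\mathrm{Fail}_T)\le 2KT\exp\Big(-\frac{(T-T_0)_+}{192H_{\rm HTG}}\Big),\qquad T_0=3K\max\{n_\lambda,Q\}+96mc^2H_{\rm HTG}.\tag{1}$$

For $\nu\in\mathbb R^K$, let $\operatorname{rk}_j(\nu):=|\{i:\nu_i\ge\nu_j\}|$. We define the *rank complexity* by
$$\frac1{H_{\rm rank}(\mu)}:=\inf_{\nu\in(-\infty,0]^K}\ \sum_{j=1}^K\frac{(\mu_j-\nu_j)^2}{\operatorname{rk}_j(\nu)}.\tag{2}$$
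The right side is the least cost of making every arm look nonpositive, when moving the arm that appears $r$-th best has weight $1/r$. It has an explicit lower bound.

**Lemma 1 (Comparison of complexities).** For every $\mu$,
$$\frac1{H_{\rm rank}}\ \ge\ \frac14\sum_{i:\mu_i>0}\ \min_{r\in[K]}\frac{(\mu_i+\varepsilon_r)^2}{r}.$$
Moreover, $H_{\rm rank}\le\min\{4H_2,H_{\rm pos}\}$.

The proof is in Appendix B. The quantity $1/H_2$ is the single summand belonging to the best arm.

### 4.2 Finite-budget guarantee

For $k\le m$, let $\mu^{[k]}$ be $\mu$ with all but its $k$ largest positive coordinates replaced by zero. Nonpositive coordinates are unchanged, so $\mu^{[m]}=\mu$.

**Theorem 1 (Finite-budget bound).** Let $T>Kn_\lambda$ and $\ell:=\sqrt{2\log(2KT)}$. Then RTG($\alpha$) satisfies
$$\mathbb P_\mu(\mathrm{Fail}_T)\le\exp(-x_+^2/2),$$
where $x$ is the largest of the numbers
$$x_k=\sqrt{\frac{(1-2\alpha)B}{h_K\,H_{\rm rank}(\mu^{[k]})}}-\sqrt k\,(c+2\ell)\qquad(1\le k\le m),$$
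$$x_{\rm pos}=\sqrt{\frac{\alpha B}{H_{\rm pos}}}-\sqrt m\,c,\qquad x_{\rm thr}=\sqrt{\frac{\alpha B}{8H_{\rm thr}}}-c-\ell .$$
In particular,
$$E_{{\rm RTG}(\alpha)}(\mu)\ \ge\ \max\Big\{\frac{1-2\alpha}{2h_KH_{\rm rank}},\ \frac{\alpha}{2H_{\rm pos}},\ \frac{\alpha}{16H_{\rm thr}}\Big\}.\tag{3}$$

Even after discarding $x_2,\dots,x_m$, the theorem improves both the rate and the offset in (1).

**Corollary 1.** For every $\mu$ and $T\ge K$, RTG($1/3$) satisfies
$$\mathbb P_\mu(\mathrm{Fail}_T)\le 2KT\exp\Big(-\frac{(T-T_1)_+}{144H_{\rm HTG}}\Big),\qquad T_1=Kn_\lambda+72mc^2H_{\rm HTG}.$$

Both results are proved in Appendix C. Asymptotically the gain is larger: by (3) and Lemma 1, the exponent of RTG($1/3$) is always at least four times that in (1).

### 4.3 Interpretation and proof ideas

**Several positive arms among poor ones.** Let $K=m^2$. Give $m$ arms the mean $a>0$ and the others the mean $-am$. Then $H_{\rm cert}=H_{\rm HTG}=\sqrt K/a^2$, while Lemma 1 gives $H_{\rm rank}\le4/a^2$. The guaranteed exponent rises from $a^2/(192\sqrt K)$ to $(1-2\alpha)a^2/(8h_K)$. So with several positive arms, $H_{\rm cert}$ can overstate the difficulty by a polynomial factor.

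**Proof ideas.** Under failure, each positive arm looks nonpositive, and all arms that outlast it looked at least as good when it was rejected. From these comparisons we build one vector $\nu$ for (2), charging the noise of each arm only once. This shows that the noise lies far from a fixed set of probability at least $1/2$. Gaussian isoperimetry then gives the bound, with no union bound over rejection orders.

## 5 Lower Bounds and Optimality

### 5.1 Finite families

For a finite family $\Theta$ of instances, define the minimax exponent
$$E^\star(\Theta):=\limsup_{T\to\infty}-\frac1T\log\ \inf_{\mathcal A_T}\max_{\theta\in\Theta}\mathbb P^{\mathcal A_T}_\theta(\mathrm{Fail}_T).$$
The admissible algorithm may be tailored to $\Theta$. With $p$ ranging over distributions on $\Theta$, put
$$\Gamma(\Theta):=\inf_{p}\ \inf_{\nu\in(-\infty,0]^K}\ \max_{i\in[K]}\ \mathbb E_{\theta\sim p}(\theta_i-\nu_i)^2 .$$

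**Theorem 2 (Minimax exponent of a finite family).** $\ \Gamma(\Theta)/8\le E^\star(\Theta)\le\Gamma(\Theta)/2$.

The proof is in Appendix D.

### 5.2 A lower bound for every instance

Let $\Pi(\mu)$ be the set of coordinate permutations of $\mu$, and write $E^\star(\mu):=E^\star(\Pi(\mu))$. This is the best exponent for an oracle that knows all the means but not their labels. No algorithm that treats the labels symmetrically has a larger exponent at $\mu$.

**Lemma 2 (Balancing).** For every $\mu$, $\ \Gamma(\Pi(\mu))\le1/H_{\rm rank}(\mu)$.

**Proof idea.** We must relabel the arms at random so that no position carries more expected squared displacement than the cost in (2). We insert the arms one at a time. Whenever the newest position is overloaded, we exchange probability mass with positions that have room. If no exchange helps, an integrality argument removes the overload. Appendix E gives the details.

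### 5.3 The exact price of adaptation

Because neither Lemma 2 nor the first term of (3) loses a constant, we obtain an exact answer.

**Theorem 3 (Optimality).** Let $K\ge1$.

(a) For every $\mu$ with $\mu_\star>0$,
$$\frac1{2h_KH_{\rm rank}(\mu)}\le E^\star(\mu)\le\frac1{2H_{\rm rank}(\mu)}\le h_K\,E_{{\rm RTG}(0)}(\mu).$$

(b) For every sequence $\mathcal A$ of admissible algorithms,
$$\inf_\mu\frac{E_{\mathcal A}(\mu)}{E^\star(\mu)}\le\frac1{h_K}\qquad\text{and}\qquad\inf_\mu H_{\rm cert}(\mu)\,E_{\mathcal A}(\mu)\le\frac1{2h_K},$$
even if the infima are restricted to instances with one positive arm.

Consequently,
$$\max_{\mathcal A}\ \inf_{\mu:\,\mu_\star>0}\ \frac{E_{\mathcal A}(\mu)}{E^\star(\mu)}=\frac1{h_K},$$
and RTG($0$) attains the maximum.

The proof is in Appendix F. By (3), RTG($\alpha$) is within a factor $h_K/(1-2\alpha)$ of the oracle. The single algorithm RTG($1/3$) therefore improves (1) everywhere and is within $3h_K$ of the oracle on every instance.

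## 6 Connections and Comparisons

### 6.1 Halve-Then-Greedy

The argument for $x_k$ also applies to halving. It gives
$$E_{\rm HTG}(\mu)\ge\frac1{24QH_{\rm rank}(\mu)}\ge\frac{E^\star(\mu)}{12Q},$$
as explained at the end of Appendix C. So HTG is within $O(\log K)$ of optimal on all instances. The polynomial gain in Section 4.3 comes from the analysis, and the harmonic schedule supplies the exact constant.

### 6.2 Families with one positive arm

The lower bound of Li et al. concerns the family $\Theta$ in which one arm, at any location, has mean $\Delta>0$ and each other arm $i$ has a given mean $-b_i<0$. With $S=\sum_i(\Delta+b_i)^{-2}$, their Theorem 2 states that $E^\star(\Theta)\le1/(2\max\{\Delta^{-2},S\})$.

Our Theorem 2 shows that this is tight within a factor of eight. Let $p_i$ be the probability that arm $i$ is the positive one, and suppose $\mathbb E_p(\theta_i-\nu_i)^2\le V$ for all $i$, with $\nu\le0$. Then $p_i\Delta^2\le V$. Also $p_i(1-p_i)(\Delta+b_i)^2\le V$, since the left side is the variance of $\theta_i$. Hence
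$$1=\sum_ip_i^2+\sum_ip_i(1-p_i)\le V(\Delta^{-2}+S),$$
and so $E^\star(\Theta)\ge1/(8(\Delta^{-2}+S))$.

Their logarithmic gap thus disappears when the family is known. By Theorem 3(b), it is unavoidable when the family is unknown.

## 7 Discussion

The price of adaptation for posterior success is exactly the harmonic number $h_K$. Our lower bounds concern the limit $T\to\infty$, and we do not claim that the lower-order terms in Theorem 1 are optimal. The factor of four in Theorem 2 remains open. We have not evaluated RTG empirically.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
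- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Jourdan, M., Delahaye-Duriez, A., and Réda, C. (2026). An anytime algorithm for good arm identification. *JMLR* 27.
- Katz-Samuels, J. and Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Khair, M. and Komiyama, J. (2026). Rethinking successive rejects algorithms. arXiv:2610.22051.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Li, Y., Jun, K.-S., Balagopalan, K., Nguyen, T., Zhao, Y., Zaidi, A., and Nassif, H. (2026). Halve-Then-Greedy: Adaptive sampling for posterior success with near-optimal instance dependence. arXiv:2610.20997.
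- Tabata, K., Nakamura, A., Honda, J., and Komatsuzaki, T. (2020). A bad arm existence checking problem. *Machine Learning* 109.
- Wang, P.-A., Tzeng, R.-C., and Proutiere, A. (2023). Best arm identification with fixed budget: A large deviation perspective. *NeurIPS*.
- Zhao, Y., Stephens, C., Szepesvári, C., and Jun, K.-S. (2023). Revisiting simple regret: Fast rates for returning a good arm. *ICML*.

# Appendix

## A Related Work

**Elimination.** Wang et al. (2023) and Khair and Komiyama (2026) analyze the event that the best arm falls below all surviving competitors at once. Definition (2) extends this type of cost to many positive arms rejected at different stages. The schedule of Khair and Komiyama attains at least $11/12$ of the optimal gap-normalized rate for best-arm identification, and the fraction tends to one with $K$. Zhao et al. (2023) showed that halving benefits from many near-optimal arms, with bounds that hide logarithmic factors.

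**Adaptation.** Komiyama et al. (2022) and Degenne (2023) study worst-case ratios of exponents, and our change of measure is of the same kind as theirs. For testing whether some mean crosses a threshold, Degenne finds the ratio $K$ against a static oracle that also knows the labels. Lower bounds over permutations appear in Audibert et al. (2010) and Katz-Samuels and Jamieson (2020). The instances in Appendix F follow the one-coordinate changes of Carpentier and Locatelli (2016), with the geometric scales of Goldberger (2026).

**Sampling through games.** The algorithm in Appendix D.3 uses the standard regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006). Degenne et al. (2019) used no-regret learners for fixed-confidence exploration.

## B Proof of Lemma 1

Fix $\nu\le0$. Split the sum in (2) as $C_++C_-$, over the positive and the nonpositive arms of $\mu$. For a positive arm $i$, let
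$$r_i=\operatorname{rk}_i(\nu),\qquad s_i=\lceil r_i/2\rceil,\qquad d_i=(\varepsilon_{s_i}+\nu_i)_+ .$$

Suppose $d_i>0$. Then $\varepsilon_{s_i}>0$, so $s_i>m$ and $r_i>2m$. Of the $r_i$ arms $j$ with $\nu_j\ge\nu_i$, at least $r_i-s_i+1\ge r_i/2$ have $\mu_j\le-\varepsilon_{s_i}$. Each of them has rank at most $r_i$ and satisfies $\nu_j-\mu_j\ge d_i$. Hence $C_-\ge d_i^2/2$, and so $d_i^2/r_i\le C_-/m$. This last inequality also holds when $d_i=0$.

Since $\mu_i+\varepsilon_{s_i}\le\mu_i-\nu_i+d_i$,
$$\sum_{i:\mu_i>0}\frac{(\mu_i+\varepsilon_{s_i})^2}{s_i}\le4\sum_{i:\mu_i>0}\frac{(\mu_i-\nu_i)^2+d_i^2}{r_i}\le4(C_++C_-).$$
This proves the first claim. Keeping only the best arm gives $H_{\rm rank}\le4H_2$. Finally, $C_+\ge\sum_i(\mu_i)_+^2/K$ gives $H_{\rm rank}\le H_{\rm pos}$. ∎

## C Proof of the Finite-Budget Guarantee

Give each arm an infinite sequence of potential observations, and let $W_{i,n}=\sum_{s\le n}(X_{i,s}-\mu_i)$. For $n\ge n_\lambda$ we have $\sqrt{n+\lambda}\le\sqrt{2n}$ and $\lambda\le\sqrt{\lambda n}$. Therefore
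$$Z_{i,n}<z\ \Longrightarrow\ n\mu_i+W_{i,n}<c\sqrt n.\tag{4}$$

We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $u$ with probability at most $1/u$.

**Lemma 3.** For every integer $n_0\ge n_\lambda$,
$$\mathbb P_\mu(\exists n\ge n_0:Z_{i,n}<z)\le\exp\big(-\tfrac12(\mu_i\sqrt{n_0}-c)_+^2\big).$$

*Proof.* We may assume $a:=\mu_i-c/\sqrt{n_0}>0$. By (4), the event forces $W_{i,n}<-an$ for some $n\ge n_0$. The martingale $\exp(-aW_{i,n}-a^2n/2)$ then exceeds $\exp(a^2n_0/2)$. Apply Ville's inequality. ∎

### Proof of Theorem 1

Steps 1 and 3 adapt arguments of Li et al. (2026).

**Step 1: The balanced share.** Every arm receives at least $n_K\ge\max\{n_\lambda,\alpha B/K\}$ observations. So failure implies the event of Lemma 3, with $n_0=n_K$, for every positive arm. These events are independent. By the triangle inequality, the vector $\big((\mu_i\sqrt{n_K}-c)_+\big)_{i:\mu_i>0}$ has Euclidean norm at least $x_{\rm pos}$. Multiplying the probabilities proves the bound for $x_{\rm pos}$.

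**Step 2: Distance to a typical set.** Let $\xi=(X_{i,s}-\mu_i)_{i\le K,\,s\le T}$, a standard Gaussian vector, and define
$$\mathcal G=\Big\{g\in\mathbb R^{K\times T}:\Big|\sum_{s\le n}g_{i,s}\Big|\le\ell\sqrt n\ \text{ for all }i\le K,\ n\le T\Big\}.$$
A union bound gives $\mathbb P(\xi\notin\mathcal G)\le KTe^{-\ell^2/2}=1/2$. Let $D$ be the Euclidean distance from $\xi$ to the closed set $\mathcal G$.

By Gaussian isoperimetry (Borell, 1975), the open $u$-neighbourhood of a set of standard Gaussian measure at least $1/2$ has measure at least $\Phi(u)$. Hence
$$\mathbb P(D\ge u)\le e^{-u_+^2/2}\qquad(u\in\mathbb R).$$
It now suffices to show that failure implies $D\ge x_{\rm thr}$ and $D\ge x_k$ for each $k$. Fix an outcome in $\mathrm{Fail}_T$. The rest of the argument is deterministic.

Let $g\in\mathcal G$ be nearest to $\xi$, and let $e_i$ be the norm of row $i$ of $\xi-g$. By Cauchy–Schwarz,
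$$|W_{i,n}|\le(\ell+e_i)\sqrt n\quad(n\le T),\qquad\sum_ie_i^2=D^2.\tag{5}$$
Together with (4), this gives
$$\mu_i\sqrt{N_i(T)}\le c+\ell+e_i\qquad\text{for all }i.\tag{6}$$

**Step 3: The greedy share.** Assume $H_{\rm thr}<\infty$, since otherwise $x_{\rm thr}<0$. Put $R=c+\ell+D$. By (6), a positive arm $i$ is sampled at most $R^2/\mu_i^2$ times.

By (5), every score $Z_{j,n}$ is within $R$ of $n\mu_j/\sqrt{n+\lambda}$. In particular, positive arms always have scores at least $-R$. If a negative arm $j$ with $n$ observations is chosen greedily, it follows that $|\mu_j|\sqrt{n/2}\le2R$. At its last greedy selection, its count $n$ is at least its total number of greedy selections. That number is therefore at most $8R^2/\mu_j^2$.

Summing over the arms gives $\alpha B\le8R^2H_{\rm thr}$, that is, $D\ge x_{\rm thr}$.

**Step 4: The rejections.** Relabel the arms so that arm $r$ is the one deactivated when $r$ arms are active. This is harmless because $H_{\rm rank}$ is symmetric. At equal counts, scores and empirical means have the same order. So, with $b=(1-2\alpha)B/h_K$,
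$$\max\{n_\lambda,b/r\}\le n_r\le N_r(T),\qquad\overline X_{j,n_r}\ge\overline X_{r,n_r}\quad(j\le r).\tag{7}$$

Fix $k$. Write $\mu'=\mu^{[k]}$, and let $I$ be its set of positive coordinates. Thus $\mu'_j=\mu_j$ for $j\in I$ and $\mu'_j=\min\{\mu_j,0\}$ otherwise. For $i\in I$ set
$$y_i=\mu_i-(c+2\ell+e_i)\sqrt{i/b}.$$
By (6) and (7), $y_i\le0$. For $j\le i$, (5) and (7) give $\mu_i-\mu_j\le(2\ell+e_i+e_j)\sqrt{i/b}$, hence $y_i-\mu_j\le e_j\sqrt{i/b}$. Since $y_i\le0$, we also have
$$y_i-\mu_j'\le e_j\sqrt{i/b}\qquad(i\in I,\ j\le i).\tag{8}$$

Let $Y_j=\max\{y_i:i\in I,\ i\ge j\}$, with $\max\emptyset=-\infty$. Define $\nu\le0$ by
$$\nu_j=Y_j\quad(j\in I),\qquad\nu_j=\max\{Y_j,\mu_j'\}\quad(j\notin I).$$

Consider any $j$ with $\nu_j\ne\mu'_j$. Then $\nu_j=y_i$ for some $i\in I$ with $i\ge j$. Every $j'\le i$ has $\nu_{j'}\ge Y_{j'}\ge y_i$, so $\operatorname{rk}_j(\nu)\ge i\ge j$. We now bound the $j$-th term of (2) for $\mu'$.

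- If $j\notin I$, then $y_i>\mu_j'$, and by (8) the term is at most $(y_i-\mu_j')^2/i\le e_j^2/b$.
- If $j\in I$, then $y_j\le\nu_j\le0<\mu_j$, so the term is at most $(\mu_j-y_j)^2/j=(c+2\ell+e_j)^2/b$.

Summing and using the triangle inequality,
$$\frac b{H_{\rm rank}(\mu^{[k]})}\le\sum_{j\in I}(c+2\ell+e_j)^2+\sum_{j\notin I}e_j^2\le\big(\sqrt k\,(c+2\ell)+D\big)^2.$$
Thus $D\ge x_k$. Letting $T\to\infty$ yields (3). ∎

### Proof of Corollary 1

The claim is trivial for $T\le T_1$. Otherwise, take $\alpha=1/3$ in Theorem 1 and let $U=x_+^2+mc^2+\ell^2$. The vectors $\mu^{[1]}$ and $\mu$ have the same $H_2$, so $H_{\rm rank}(\mu^{[1]})\le4H_2$ by Lemma 1. Applying Cauchy–Schwarz to $x\ge x_1$, $x\ge x_{\rm pos}$ and $x\ge x_{\rm thr}$ gives, respectively,
$$\frac B{12h_KH_2}\le6U,\qquad\frac B{3H_{\rm pos}}\le2U,\qquad\frac B{24H_{\rm thr}}\le3U.$$
As $h_K\le Q$, we get $x_+^2\ge B/(72H_{\rm HTG})-mc^2-\ell^2$. Substitute this in Theorem 1 and use $e^{\ell^2/2}=2KT$. ∎

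**Application to HTG.** Steps 2 and 4 use the sampling rule only through (7). For $T\ge3K\max\{n_\lambda,Q\}$, a stage of HTG with $s$ active arms ends with all of them at a common count of at least $\max\{n_\lambda,T/(6Qs)\}$ (Li et al., 2026, proof of Theorem 1, Step 1). The stage retains the best $\lceil s/2\rceil$ arms, and the last stage has $s=1$.

Label the arms in reverse order of removal, and by decreasing empirical mean within a stage. An arm removed from $s$ active arms then has label $r>s/2$. So (7) holds with $b=T/(12Q)$, which gives $E_{\rm HTG}\ge1/(24QH_{\rm rank})$.

## D Proof of Theorem 2

### D.1 Change of measure

The first part of the next proof uses the construction of Li et al. (2026).

**Lemma 4.** Let $\nu\in(-\infty,0)^K$. There is $p_0>0$ with the following property. For all large $T$ and every admissible algorithm, there is an event $F\subseteq\mathrm{Fail}_T$, determined by the observed history, with $\mathbb P_\nu(F)\ge p_0$. On $F$, for every $\theta$, the likelihood ratio of the history satisfies
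$$\log\frac{d\mathbb P_\theta}{d\mathbb P_\nu}\ge-\frac12\sum_iN_i(T)(\theta_i-\nu_i)^2-\|\theta-\nu\|_1T^{2/3}.$$

*Proof.* Under $\nu$, the process $\exp(2|\nu_i|\sum_{s=2}^nX_{i,s})$ is a martingale started at $1$. By Ville's inequality, all the sums $\sum_{s=2}^nX_{i,s}$ stay below $1$ with probability at least $1-e^{-2|\nu_i|}$. Independently, $X_{i,1}\le-\lambda\mu_0-1$ with positive probability. When both happen for every arm, all scores are negative at all counts $n\ge1$. Hence $\mathbb P_\nu(\mathrm{Fail}_T)\ge2p_0$, for some $p_0>0$ independent of $T$ and of the algorithm.

Let $M_i=\sum_{s\le N_i(T)}(X_{i,s}-\nu_i)$. Then $\mathbb E_\nu M_i^2=\mathbb E_\nu N_i(T)\le T$. By Chebyshev's inequality, $F=\mathrm{Fail}_T\cap\{\max_i|M_i|\le T^{2/3}\}$ has probability at least $2p_0-KT^{-1/3}$. The log-likelihood ratio equals $\sum_i[(\theta_i-\nu_i)M_i-N_i(T)(\theta_i-\nu_i)^2/2]$, and the claim follows. ∎

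### D.2 The bound $E^\star\le\Gamma/2$

Fix $p$ and a strictly negative $\nu$, and let $V=\max_i\mathbb E_p(\theta_i-\nu_i)^2$. Lemma 4, Jensen's inequality and $\sum_iN_i(T)=T$ give
$$\max_{\theta\in\Theta}\mathbb P_\theta(\mathrm{Fail}_T)\ge\mathbb E_\nu\Big[\mathbf 1_F\sum_\theta p(\theta)\frac{d\mathbb P_\theta}{d\mathbb P_\nu}\Big]\ge p_0\exp\big(-TV/2-O(T^{2/3})\big),$$
uniformly over algorithms. Thus $E^\star(\Theta)\le V/2$. By continuity, restricting to strictly negative $\nu$ does not change the infimum that defines $\Gamma$. ∎

### D.3 The bound $E^\star\ge\Gamma/8$

Write $A_t$ and $Y_t$ for the arm and the observation in round $t$, and let $\kappa=T^{-1/2}$. The algorithm first samples each arm once. In round $t>K$ it forms the distribution
$$p_t(\theta)\propto\exp\Big(-\kappa\sum_{K<s<t}(Y_s-\theta_{A_s})^2\Big)$$
on $\Theta$. It then samples an arm $i$ maximizing $\min_{a\le0}\mathbb E_{p_t}(\theta_i-a)^2$. By definition, this maximum is at least $\Gamma=\Gamma(\Theta)$.

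Let $\mu\in\Theta$ be the true instance. The variables $\xi_t=Y_t-\mu_{A_t}$ are i.i.d. standard Gaussian. Define the predictable quantities
$$u_t=\mathbb E_{p_t}(\theta_{A_t}-\mu_{A_t}),\qquad v_t=\mathbb E_{p_t}(\theta_{A_t}-\mu_{A_t})^2\ge u_t^2,\qquad q_t=(\mu_{A_t})_+ .$$
Choosing $a=\mu_{A_t}-q_t\le0$ shows that
$$\Gamma\le v_t+2u_tq_t+q_t^2.\tag{9}$$

Let $\mathcal E=\{\sum_{t=1}^T\xi_t^2\le T^{5/4}\}$. Since $\mathbb Ee^{\xi_t^2/4}=\sqrt2$, we have $\mathbb P(\mathcal E^c)\le2^{T/2}e^{-T^{5/4}/4}$, which does not affect the exponent. Below, sums over $t$ run over $K<t\le T$, and the implied constants are deterministic.

**Regret.** Put $f_t(\theta)=(\theta_{A_t}-\mu_{A_t})^2-2(\theta_{A_t}-\mu_{A_t})\xi_t$. Then $p_t\propto\exp(-\kappa\sum_{K<s<t}f_s)$ and $f_t(\mu)=0$. Telescoping and Hoeffding's lemma give
$$-\log|\Theta|\le\sum_t\log\mathbb E_{p_t}e^{-\kappa f_t}\le-\kappa\sum_t\mathbb E_{p_t}f_t+\frac{\kappa^2}2\sum_t\max_\theta f_t(\theta)^2 .$$
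As $\max_\theta f_t(\theta)^2=O(1+\xi_t^2)$, on $\mathcal E$ we obtain
$$\sum_t(v_t-2u_t\xi_t)\le O(T^{3/4}).\tag{10}$$

**Failure.** On $\mathrm{Fail}_T$, the observations of each arm $i$ sum to at most $z\sqrt{T+\lambda}+\lambda|\mu_0|$. Multiply by $(\mu_i)_+$ and add over $i$. On $\mathcal E$ the first $K$ rounds contribute $O(T^{5/8})$ in absolute value, so
$$\sum_t(q_t^2+q_t\xi_t)\le O(T^{3/4}).\tag{11}$$

**Conclusion.** Let $g_t=(u_t-q_t)/2$. On $\mathcal E\cap\mathrm{Fail}_T$, (10) and (11) give
$$\sum_t\Big(g_t\xi_t-\frac{g_t^2}2\Big)\ge\sum_t\Big(\frac{v_t}4+\frac{q_t^2}2-\frac{(u_t-q_t)^2}8\Big)-O(T^{3/4}).$$
By $u_t^2\le v_t$ and (9), each summand on the right is at least $(v_t+2u_tq_t+3q_t^2)/8\ge\Gamma/8$. The exponential of the left side has mean one, because $g_t$ is predictable. Markov's inequality yields
$$\mathbb P_\mu(\mathcal E\cap\mathrm{Fail}_T)\le\exp\big(-T\Gamma/8+O(T^{3/4})\big).$$
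This holds for each of the finitely many $\mu\in\Theta$. ∎

## E Proof of the Balancing Lemma

Fix $\nu\le0$. Let $d_j=(\mu_j-\nu_j)^2$ and $C=\sum_jd_j/\operatorname{rk}_j(\nu)$. We must show that $\Gamma(\Pi(\mu))\le C$.

Write $\delta_x$ for the unit mass at $x$. A *splitting* of a list $x_1,\dots,x_r$ consists of probability measures $\rho_1,\dots,\rho_r$ with $\sum_j\rho_j=\sum_j\delta_{x_j}$, together with *centers* $a_j\le0$. Its *loads* are $L_j=\int(x-a_j)^2\,d\rho_j(x)$.

It suffices to find a splitting of $\mu$ with all loads at most $C$. Indeed, the matrix with entries $\rho_j(\{\mu_i\})/|\{i':\mu_{i'}=\mu_i\}|$ is doubly stochastic. By the Birkhoff–von Neumann theorem, it is a convex combination of permutation matrices. This gives a distribution $p$ on $\Pi(\mu)$ under which $\theta_j\sim\rho_j$, and then $\mathbb E_p(\theta_j-a_j)^2\le C$ for all $j$.

**Step 1: Prefix sums.** Order the arms so that $\nu_j$ is nonincreasing, and so that $d_j$ is nondecreasing within each block of equal $\nu_j$. We claim that
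$$\Sigma_r:=\sum_{j\le r}d_j\le rC\qquad\text{for all }r.\tag{12}$$
This is trivial for $r=0$. If $r$ ends a block, then $\operatorname{rk}_j(\nu)\le r$ for all $j\le r$, and (12) follows. Between consecutive block ends, $r\mapsto\Sigma_r-rC$ is convex, so (12) holds there too.

Set aside every arm with $\mu_j<\nu_j-\sqrt C$. Such an arm is negative, so it can take the measure $\delta_{\mu_j}$ with center $\mu_j$ and load zero. It has $d_j>C$, so deleting it preserves (12). After renumbering the remaining arms, we have (12) and
$$\mu_j\ge\nu_r-\sqrt C\qquad(j\le r).\tag{13}$$

**Step 2: Induction.** We show that $\mu_1,\dots,\mu_r$ has a splitting with centers in $[\nu_r,0]$, all loads at most $C$, and total load at most $\Sigma_r$. The case $r=0$ is vacuous.

Assume the statement for $r-1$. Consider all splittings of $\mu_1,\dots,\mu_r$ that satisfy
$$a_j\in[\nu_r,0]\ \text{ and }\ L_j\le C\quad(j<r),\qquad a_r=\nu_r,\qquad\sum_{j\le r}L_j\le\Sigma_r .$$
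This set is compact. It is nonempty, since we may append $\delta_{\mu_r}$ to the splitting for $r-1$.

Call $j<r$ *slack* if $L_j<C$. Choose a member of the set that minimizes $L_r$ and, subject to that, has the most slack indices. If $L_r\le C$, we are done.

Suppose $L_r>C$. By (12), some index is slack. Let $v$ be the smallest point in the support of any slack measure, and let $s$ be a slack index with $\rho_s(\{v\})>0$.

*Claim 1: $\rho_r$ is supported in $(-\infty,v]$.* Let $u$ be the largest point of its support. By (13) and $L_r>C$, we have $u-\nu_r>\sqrt C$. Suppose $u>v$. Then $-\sqrt C\le v-\nu_r<u-\nu_r$, so $|v-\nu_r|<u-\nu_r$.

For small $t>0$, move mass $t$ at $u$ from $\rho_r$ to $\rho_s$, and mass $t$ at $v$ from $\rho_s$ to $\rho_r$. Then $L_r$ strictly decreases and $s$ stays slack. The total load changes by $-2t(a_s-\nu_r)(u-v)\le0$. This contradicts the minimality of $L_r$.

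*Claim 2: no $\rho_j$ with $j<r$ has mass both strictly below and strictly above $v$.* Suppose its support contains points $x'<v<x$. By the choice of $v$, the index $j$ is not slack, so $L_j=C$. Let $\tau$ be the probability measure on $\{x',x\}$ with mean $v$.

For small $t>0$, move $t\tau$ from $\rho_j$ to $\rho_s$, and $t\delta_v$ from $\rho_s$ to $\rho_j$. Then $L_j$ falls by $t\operatorname{Var}(\tau)>0$ and $L_s$ rises by the same amount. Now both $j$ and $s$ are slack, and no other load has changed. This contradicts the maximality of the number of slack indices.

*Removing the overload.* Let $J$ consist of $r$ and all $j$ for which $\rho_j$ has mass strictly below $v$. By the two claims, $\sum_{j\in J}\rho_j$ is supported in $(-\infty,v]$. It contains all the mass below $v$, so its mass at each such point is an integer. Its total mass is $|J|$, so its mass at $v$ is an integer as well. It is therefore a sum of $|J|$ unit point masses.

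Replace the measures $\rho_j$, $j\in J$, by these point masses, and center each at the nearest point of $[\nu_r,0]$. The total load does not increase, because the old centers also lay in this interval.

Since $\rho_s$ is supported in $[v,\infty)$ and $a_s\le0$, we have $v_+^2\le L_s<C$. Together with (13), this places all the new point masses in $[\nu_r-\sqrt C,\sqrt C]$. Each new load is therefore at most $C$. This completes the induction and the proof. ∎

## F Proof of Theorem 3

**(a)** The middle inequality follows from Theorem 2 and Lemma 2. The last is (3) with $\alpha=0$. The first follows by applying (3) to each of the finitely many permutations of $\mu$.

**(b)** Fix an integer $M>K$. Let $\nu_j=-M^{2j}$ and $\Delta_a=M^{2a+1}$. Let $\mu^{(a)}$ be $\nu$ with its $a$-th coordinate replaced by $\Delta_a$.

*Some location is undersampled.* Since $\sum_a1/(ah_K)=1$, every history has an arm $a$ with $N_a(T)\le T/(ah_K)$. Take $F$ from Lemma 4. For each large $T$, some $a$ therefore satisfies
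$$\mathbb P_\nu\big(F\cap\{N_a(T)\le T/(ah_K)\}\big)\ge p_0/K.$$
One value of $a$ works for infinitely many $T$. For that value, the likelihood bound of Lemma 4 gives
$$E_{\mathcal A}(\mu^{(a)})\le\frac{(1+1/M)^2\Delta_a^2}{2a\,h_K}.\tag{14}$$

*The oracle does better.* On $\Pi(\mu^{(a)})$, consider the following algorithm. It samples every arm $n=\lfloor T/M\rfloor$ times, keeps the $a$ arms with the largest empirical means, and spends the remaining budget round-robin on them. Each kept arm ends with at least $n'=\lfloor(T-Kn)/a\rfloor$ observations.

Only $a-1$ negative arms have mean above $-M\Delta_a$. So if the positive arm is not kept, its empirical mean is at most that of an arm with mean at most $-M\Delta_a$. This has probability at most $K\exp(-nM^2\Delta_a^2/4)$, whose exponent is $M\Delta_a^2/4\ge\Delta_a^2/2$.

By Lemma 3, for large $T$ the probability that the positive arm is kept and failure occurs is at most $\exp(-\frac12(\Delta_a\sqrt{n'}-c)_+^2)$. Hence
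$$E^\star(\mu^{(a)})\ge\frac{(1-K/M)\Delta_a^2}{2a}.\tag{15}$$

Also, $H_{\rm cert}(\mu^{(a)})\le H_{\rm cap}(\mu^{(a)})\le(a+K/M^2)/\Delta_a^2$. Combining this with (14) and (15),
$$\frac{E_{\mathcal A}(\mu^{(a)})}{E^\star(\mu^{(a)})}\le\frac{(1+1/M)^2}{(1-K/M)\,h_K},\qquad H_{\rm cert}(\mu^{(a)})\,E_{\mathcal A}(\mu^{(a)})\le\frac{(1+K/M^2)(1+1/M)^2}{2h_K}.$$
Neither right side depends on $a$. Letting $M\to\infty$ proves (b). ∎
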